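# Depth-Free Generalization in Reinforcement Fine-Tuning: KL Budgets, Pseudo-Dimension, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement fine-tuning with verifiable rewards (RLVR) often trains tool-using agents on few prompts and very long episodes. General bounds based on the dimension of the next-token class require a number of prompts proportional to the episode length. We show that the length can be replaced by the KL divergence between rollouts of the trained policy and of the reference model. First, for every class of stochastic policies whose next-token probabilities have pseudo-dimension $d$, the generalization gap on $n$ prompts is of order $\sqrt{(1+d\cdot\mathrm{KL})/n}$, up to logarithms of $n$ alone (**Theorem 1**). Here KL is measured on both training and fresh prompts. The bound has no further dependence on episode length, tool-call depth, vocabulary, weight norms or smoothness. Second, if KL is measured only on the training prompts, as in GRPO, a logarithm of the length enters (**Theorem 2**). Third, we prove a lower bound for all learners and show that the length cannot be removed from the second bound (**Theorem 3**). For episodes of polynomial length and large $n$, the minimax rate is $\Theta(\sqrt{d\cdot\mathrm{KL}\cdot\log n/n})$, including the logarithm.

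## 1 Introduction

An agent fine-tuned with Group Relative Policy Optimization (GRPO; Shao et al., 2024) may revisit a small prompt set many times, making thousands of decisions in each episode. Visual-ARFT (Liu et al., 2025) is a prominent example. Learning theory gives little support for this practice. A next-token class of dimension $d$, run for $D$ steps, can need on the order of $dD$ prompts (Kearns et al., 1999; Joshi et al., 2025).

Adams et al. (2026) suggest that the KL penalty helps. They state a generalization bound with a term linear in the tool-call depth, and their argument starts by inserting $\mathrm{KL}(\pi\|\pi_{\rm ref})$ into the PAC-Bayes theorem. That step is not valid. PAC-Bayes concerns distributions over entire predictors, whereas the penalty compares rollouts on one prompt at a time. A policy can spend one bit on each prompt and memorize every training label.

Their suggestion nevertheless raises three questions. **(Q1)** Does the rollout KL control generalization, and does any dependence on depth remain once it is known? **(Q2)** Is it enough to penalize KL on the training prompts? **(Q3)** Can another learning rule do better?

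We answer them as follows.

- We prove a **depth-free generalization bound** (Theorem 1). The complexity of a fine-tuned policy is its rollout KL multiplied by the pseudo-dimension of a single step. The bound holds uniformly over the class, so it covers every optimizer and every iterate.
- We prove a **bound for the training-set penalty** (Theorem 2), with one logarithm of the episode length.
- We give **lower bounds** (Theorem 3). The product of dimension and KL is unavoidable, and so is a logarithm of $n$. No uniform bound that uses only the training KL can be depth-free.

## 2 Related Work

**Horizon and Sample Complexity.** Kearns et al. (1999) introduced trajectory trees and proved bounds linear in dimension and horizon. Joshi et al. (2025) showed that linear growth can be necessary in autoregressive learning from final answers. Hanneke et al. (2026) showed that essentially every intermediate rate occurs, and obtained logarithmic growth for deterministic classes with polynomially many traces per prompt. Length can disappear when full traces are demonstrated (Foster et al., 2024; Hanneke et al., 2026; Li, 2026). Doron-Arad et al. (2026) study learning stochastic generators from samples. We consider stochastic policies and arbitrary rewards, with neither demonstrations nor realizability.

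**KL and Coverage.** Seldin et al. (2011) apply PAC-Bayes analysis (McAllester, 1999) to contextual bandits. Their complexity is the number of contexts times a per-context information term, which makes it a tabular precursor of Theorem 1. Zhao et al. (2024) obtain fast rates for KL-regularized bandits with a realizable reward class. Rajaraman et al. (2026) analyze realizable RLVR with a reference model. Zhu et al. (2026) give compression bounds for RLVR, which depend on the description length of the update.

**Sources of the Techniques.** If a deterministic trace has reference probability at least $1/\Lambda$, one can list the $\Lambda$ candidates and apply Sauer's lemma, obtaining a complexity of about $d\log(\Lambda D)$. Theorem 2 extends this argument to stochastic policies and average KL. It uses importance sampling, as in Peshkin and Mukherjee (2001), and offset symmetrization (Liang et al., 2015). Theorem 1 needs a different argument. Its relative-entropy potential comes from boosting and multiplicative weights (Trevisan et al., 2009; Hardt and Rothblum, 2010), and clipped likelihood ratios go back to Huber (1965). The new step is to clip each token's likelihood ratio at that token's influence on the reward.

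## 3 Theoretical Framework

### 3.1 Preliminaries and Notation

Let $\mathcal S$ be a state space and $\mathcal A$ an action set of finite size $q\ge2$. A policy $\pi$ assigns a distribution $\pi(\cdot\mid s)$ on $\mathcal A$ to each state. Logarithms are natural. The letters $c$ and $C$ denote positive universal constants, whose values may change.

### 3.2 Tool-Augmented Tasks

**Definition 1 (Task).** A task $x$ of depth $D$ consists of a tree $T_x:\mathcal A^{<D}\to\mathcal S$ and a verifier $R_x:\mathcal A^D\to[0,1]$. A policy produces the rollout $o\in\mathcal A^D$ with probability
$$P_\pi^x(o)=\prod_{t=1}^D\pi\big(o_t\mid T_x(o_{<t})\big).$$
Its value is $V(\pi,x)=\mathbb E_{P^x_\pi}R_x$.

This is the tool-augmented MDP of Adams et al. (2026), unrolled. The state may contain the image, the query, and all earlier tokens and tool outputs. The depth counts every step, so it bounds the number of tool calls. Shorter episodes are padded. A random tool is represented by states at which all policies use the same distribution. The verifier may be any weighted sum of reward components scaled to $[0,1]$, and it may use an answer key that the policy does not see.

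Training tasks $x_1,\dots,x_n$ are drawn independently from a distribution $\mathcal D$. We take task distributions to be discrete, to avoid questions of measurability. Write $V(\pi)$ and $\hat V(\pi)$ for the population and training averages of $V(\pi,x)$.

### 3.3 KL Budgets

**Definition 2 (KL Budget).** Before sampling, fix a reference distribution $P^x_{\rm ref}$ on $\mathcal A^D$ for every task. The population and training budgets of $\pi$ are
$$\kappa(\pi)=\mathbb E_{x\sim\mathcal D}\,\mathrm{KL}(P^x_\pi\|P^x_{\rm ref}),\qquad \hat\kappa(\pi)=\frac1n\sum_{i=1}^n\mathrm{KL}(P^{x_i}_\pi\|P^{x_i}_{\rm ref}).$$

Usually $P^x_{\rm ref}$ is the rollout law of the base model. Then $\hat\kappa$ is the sequence-level penalty of KL-regularized fine-tuning, and neither budget involves a verifier.

## 4 Main Results

Appendix A contains complete proofs.

### 4.1 Assumptions

We make one assumption on the policy class $\Pi$.

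**Assumption 1 (Pseudo-Dimension).** For some integer $d\ge1$, no $d+1$ tests of the form $\mathbf 1[\pi(a\mid s)>\tau]$ take all $2^{d+1}$ joint values as $\pi$ ranges over $\Pi$.

This concerns a single decision. It holds for fixed network architectures built from arithmetic operations, comparisons and exponentials (Karpinski and Macintyre, 1997). States at which all policies agree do not affect $d$.

### 4.2 Depth-Free Generalization

**Theorem 1 (Depth-Free Bound).** *Under Assumption 1, for every $D$ and $\delta\in(0,1)$, with probability at least $1-\delta$ all $\pi\in\Pi$ satisfy*
$$|\hat V(\pi)-V(\pi)|\le C\sqrt{\frac{d\,\big(\hat\kappa(\pi)+\kappa(\pi)\big)\log^5(2n)+\log(2n/\delta)}{n}}.$$

*Proof Sketch.* Covering the rollout laws cannot give this result. If policy $z$ biases only step $z$ of an otherwise uniform rollout, then $d=1$ and the KL is bounded, yet there are $D$ well-separated laws. We therefore approximate only the values.

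**Step 1 (Witness).** Suppose that a rollout law $Q$ predicts the value of $\pi$ incorrectly. Clip each token's log-likelihood ratio at a multiple of the change that the token causes in $\mathbb E_Q[R\mid\text{prefix}]$. The compensated sum of these terms still distinguishes $P_\pi$ from $Q$.

**Step 2 (Covering).** The squared changes have total expectation at most $1/4$, whatever the depth. Haussler's theorem then covers the witnesses with no dependence on $D$.

**Step 3 (Progress).** This cover is accurate under $Q$, but perhaps not under $P_\pi$. If it fails under $P_\pi$, the difference between two consecutive approximations is itself a witness. In both cases, tilting $Q$ reduces the KL by an amount proportional to the cost of describing the tilt.

**Step 4 (Counting).** The total reduction is at most the initial budget. This bounds the metric entropy of the value vectors, and chaining finishes the proof. ∎

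**Corollary 1 (Sample Complexity).** *Let $\beta>0$, and let $\hat\pi$ maximize $\hat V-\beta(\hat\kappa+\kappa)$ over $\Pi$. For every $\pi^*\in\Pi$,*
$$\mathbb E\,V(\hat\pi)\ge V(\pi^*)-2\beta\kappa(\pi^*)-\frac{Cd\log^5(2n)}{\beta n}-C\sqrt{\frac{\log(2n)}n}.$$
*Hence $\tilde O(dB/\varepsilon^2)$ tasks suffice to come within $\varepsilon$ of every policy with $\kappa\le B$, where $B\ge1$. The hidden factor does not depend on $D$ or $q$.*

Define the gain over the reference by $\Delta(\pi,x)=V(\pi,x)-\mathbb E_{P^x_{\rm ref}}R_x$, and let $\hat\Delta(\pi)$ be its training average.

**Corollary 2 (Transfer).** *For a target distribution $\mathcal D_T$, let $\kappa_T$ be the budget under $\mathcal D_T$, and put $h^2=\sum_x(\sqrt{\mathcal D_T(x)}-\sqrt{\mathcal D(x)})^2$. With probability at least $1-\delta$, for all $\pi\in\Pi$, the difference $|\mathbb E_{\mathcal D_T}\Delta(\pi,x)-\hat\Delta(\pi)|$ is at most the bound of Theorem 1 plus $h\sqrt{\kappa(\pi)+\kappa_T(\pi)}$.*

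### 4.3 Penalizing Only the Training Prompts

**Theorem 2 (Training-Set Penalty).** *Under Assumption 1, fix $\beta,\delta\in(0,1)$. With probability at least $1-\delta$, all $\pi\in\Pi$ satisfy*
$$V(\pi)\ge\hat V(\pi)-\beta\big(\hat\kappa(\pi)+2\big)-C\,\frac{d\log(nDq)+\log(1/\delta)}{\beta n}.$$
*Consequently, if $\hat\pi$ maximizes $\hat V-\beta\hat\kappa$ over $\Pi$, then for every $\pi^*\in\Pi$,*
$$\mathbb E\,V(\hat\pi)\ge V(\pi^*)-\beta\big(\kappa(\pi^*)+2\big)-\frac{Cd\log(nDq)}{\beta n}.$$

*Proof Sketch.*

**Step 1 (Layers).** Split the value into layers, with layer $j$ corresponding to log-likelihood ratios of about $2^j$.

**Step 2 (Importance Sampling).** Layer $j$ can be computed from a list of reference rollouts. Its entropy is $O(d(2^j+\log(nDq)))$.

**Step 3 (Penalty).** The penalty charges layer $j$ at a rate of about $\beta2^j$, which cancels the factor $2^j$ in the entropy. Only $O(\log n)$ layers contribute. ∎

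### 4.4 Lower Bounds

A *learner* sees the complete trees and verifiers of its training tasks. It outputs any randomized rule mapping a fresh tree to a rollout. The rule need not belong to $\Pi$ or respect a KL budget.

**Theorem 3 (Lower Bounds).**

*(a) Let $d,B\ge1$ be integers and let $n\ge CdB$. There are a class $\Pi$ satisfying Assumption 1, a reference policy, and a distribution on binary trees of depth at most $n$, such that $\kappa(\pi)\le B$ for all $\pi\in\Pi$ and the following holds. For every learner, some distribution of verifiers gives*
$$\max_{\pi\in\Pi}V(\pi)-\mathbb E\,V(\text{learner})\ge c\sqrt{\frac{dB}{n}\log\frac n{dB}}.$$

*(b) For every $n$ there is an instance with $d=1$, $q=2$ and $D=2^n$ in which, with probability above $1/2$, some $\pi\in\Pi$ has $\hat V(\pi)=1$, $\hat\kappa(\pi)=0$ and $V(\pi)=1/2$.*

*Proof Sketch.* In (a), the tools run a binary search on one of $d$ parameters. Reading its $j$th bit costs $j\log2$ in KL. Requesting that bit with frequency proportional to $j^{-2}$ produces the logarithm. In (b), some policy fails only at a state that no training task visits. ∎

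**Corollary 3 (Minimax Rate).** *Fix $a\ge1$ and $\rho\in(0,1)$. Let $n$ be large and $dB\le n^{1-\rho}$. In the worst case over instances satisfying Assumption 1 with $D,q\le n^a$, the minimax loss in value relative to the best policy with $\kappa\le B$ is*
$$\Theta_{a,\rho}\Big(\sqrt{dB\log n/n}\Big).$$
*Maximizing $\hat V-\beta\hat\kappa$ with $\beta=\sqrt{d\log n/(Bn)}$ attains this rate.*

This follows directly from Theorems 2 and 3(a).

**Remark 1 (Interpretation).** Part (a) rules out bounds of order $\sqrt{(\mathrm{KL}+\log n)/n}$, and even of order $\sqrt{(d+\mathrm{KL})/n}$. Since the learner knows each training task completely, larger rollout groups cannot help.

## 5 Examples

The paper is theoretical, so we give examples in place of experiments.

**Logistic Policies.** Let $\pi_\theta(1\mid s)=\mathrm{sigmoid}(b(s)+\langle\theta,\phi(s)\rangle)$ with $\theta\in\mathbb R^p$. The tests in Assumption 1 are halfspaces in $\theta$, so we may take $d=p$. Theorem 1 applies with unbounded weights and features, and with arbitrary tools.

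**Earlier Rates.** A uniform reference gives $\kappa,\hat\kappa\le D\log q$, recovering the classical dependence on $dD$. If a deterministic class has at most $N$ rollouts per task, the uniform distribution on those rollouts gives a complexity of $d\log N$. Up to logarithms, this includes the polynomial-trace bound of Hanneke et al. (2026).

**Sharpening a Base Model.** Suppose that rewards are binary and the base model succeeds on task $x$ with probability $p_x>0$. Suppose also that $\Pi$ contains a policy whose rollouts follow the base law conditioned on success. That policy has value $1$ and budget $\mathbb E\log(1/p_x)$. By Corollary 1, $\tilde O\big(d(1+\mathbb E\log(1/p_x))/\varepsilon^2\big)$ tasks give expected accuracy $1-\varepsilon$, however long the solutions are.

## 6 Discussion and Broader Impact

**Practical Guidelines.** The relevant statistic is the total KL of an episode, rather than its per-token average. Extra tool calls cost nothing in Theorem 1 unless they increase that total. KL should also be monitored on fresh prompts, which needs no annotation.

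**Limitations.** For a full vision-language model, $d$ is very large and can depend on the vocabulary and context window. Our bounds therefore do not certify training on twenty prompts, and Theorem 3 shows that this would require further assumptions. Corollary 1 uses the population budget, and hence access to the prompt distribution. We do not analyze whether GRPO finds a maximizer. At unrestricted depth, the optimal power of the logarithm remains between one and five.

## 7 Conclusion

The number of prompts needed for reinforcement fine-tuning is governed by the product of the next-token dimension and the rollout KL. Once that KL is controlled on training and fresh prompts, depth plays no further role. For episodes of polynomial length, the usual KL-regularized objective attains the minimax rate.

## A Complete Proofs

Besides standard concentration inequalities, we use three facts. Throughout, $\sigma_i$ are independent uniform signs and $\|w\|_n^2=\frac1n\sum_iw_i^2$.

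**(F1)** (Haussler, 1995.) A class of $[0,1]$-valued functions of pseudo-dimension at most $d$ contains, for every probability measure $\mu$ and $\varepsilon\in(0,1]$, an $\varepsilon$-cover in $L^1(\mu)$ of size at most $e(d+1)(2e/\varepsilon)^d$.

**(F2)** (Dudley's bound; see Srebro et al., 2010.) If $W\subseteq[0,1]^n$ has covering numbers $N(\varepsilon)$ in $\|\cdot\|_n$, then for $\varepsilon_0\in(0,1]$,
$$\mathbb E\sup_{w\in W}\frac1n\sum_i\sigma_iw_i\le4\varepsilon_0+\frac{12}{\sqrt n}\int_{\varepsilon_0}^1\sqrt{\log N(\varepsilon)}\,d\varepsilon.$$

**(F3)** (Sauer's lemma.) Any $m$ of the tests in Assumption 1 take at most $(m+1)^d$ joint values on $\Pi$.

### A.1 Proof of Theorem 1

**Step 1: A Witness for One Task.** Fix a task $(T,R)$, a distribution $Q$ on $\mathcal A^D$, and $\lambda\in(0,1/12]$. We consider only prefixes of positive $Q$-probability. Define
$$M(u)=\mathbb E_Q[R\mid u],\qquad\alpha(u,a)=M(ua)-M(u),\qquad\nu(u,a)=Q(ua)\,\alpha(u,a)^2.$$
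Martingale increments are orthogonal, so $\nu$ has total mass $\mathrm{Var}_Q(R)\le1/4$.

Put $b(u,a)=2\lambda|\alpha(u,a)|\le1/6$. Let $y_\pi(u,a)$ be the number
$$\tfrac12\log\frac{\pi(a\mid T(u))}{Q(a\mid u)}$$
clipped to $[-b(u,a),b(u,a)]$, where $\log0=-\infty$. Write $y_\pi=bf_\pi$ with $f_\pi\in[-1,1]$, taking $f_\pi=0$ where $b=0$. Define
$$z_\pi(u,a)=y_\pi(u,a)-\sum_{a'}Q(a'\mid u)\big(e^{y_\pi(u,a')}-1\big),\qquad\varphi_\pi(o)=\frac12\sum_{t=1}^Dz_\pi(o_{<t},o_t).$$

**Lemma 1.** *For all policies $\pi,\pi'$:*

1. $\mathbb E_Qe^{\varphi_\pi}\le1$.
2. *If $P_\pi\ll Q$, then* $\mathbb E_{P_\pi}e^{-\varphi_\pi}\le1-\lambda^2\,\mathbf 1\big[|\mathbb E_{P_\pi}R-\mathbb E_QR|\ge12\lambda\big]$.
3. $\mathbb E_Q|\varphi_\pi-\varphi_{\pi'}|\le\|f_\pi-f_{\pi'}\|_{L^2(\nu)}$.

*Proof.* At a prefix $u$, write $p=\pi(\cdot\mid T(u))$ and $r=Q(\cdot\mid u)$. We drop $u$ and $\pi$ from the other notation.

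(1) Since $w\le e^{w-1}$, we have $\mathbb E_re^z=(\mathbb E_re^y)\exp(1-\mathbb E_re^y)\le1$. Iterating over the steps gives $\mathbb E_Qe^{2\varphi}\le1$. Apply Jensen's inequality.

(2) Suppose that $P_\pi(u)>0$, so that $p\ll r$. Let $\gamma$ be any function of $a$ with $|\gamma|\le b$. Again using $w\le e^{w-1}$,
$$\mathbb E_pe^{\gamma-z}\le\exp\sum_a\Big[p\,(e^{\gamma-y}-1)+r\,(e^y-1)\Big].$$
Replacing $p$ by $re^{2y}$ cannot decrease a summand. Indeed, if $p>re^{2y}$ then $y=b\ge\gamma$, and if $p<re^{2y}$ then $y=-b\le\gamma$. Each summand is therefore at most
$$r\big[e^y(1+e^\gamma)-e^{2y}-1\big]\le r\Big[\frac{(1+e^\gamma)^2}4-1\Big]\le r\Big[\gamma+\frac32\gamma^2\Big].$$
The last inequality uses $e^w\le1+w+w^2$ for $|w|\le1$. Hence
$$\mathbb E_pe^{\gamma-z}\le\exp\mathbb E_r\big[\gamma+\tfrac32\gamma^2\big].\tag{1}$$
Taking $\gamma=0$ and iterating gives $\mathbb E_{P_\pi}e^{-2\varphi}\le1$. Thus $\mathbb E_{P_\pi}e^{-\varphi}\le1$ in every case.

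Now suppose that $\Delta=\mathbb E_{P_\pi}R-\mathbb E_QR$ satisfies $|\Delta|\ge12\lambda$. Let
$$g(w)=\mathrm{sign}(\Delta)\lambda w-6\lambda^2w^2,\qquad\gamma(a)=g(M(ua))-g(M(u)).$$
On $[0,1]$ we have $|g'|\le2\lambda$, so $|\gamma|\le b$. Since $\mathbb E_r\alpha=0$,
$$\mathbb E_r\gamma=-6\lambda^2\mathbb E_r\alpha^2,\qquad\tfrac32\mathbb E_r\gamma^2\le6\lambda^2\mathbb E_r\alpha^2.$$
The right side of (1) is thus at most $1$. The terms $\gamma$ telescope along a rollout, giving
$$\mathbb E_{P_\pi}\exp\big(g(R)-g(\mathbb E_QR)-2\varphi\big)\le1.$$
By Cauchy–Schwarz and Hoeffding's lemma,
$$\big(\mathbb E_{P_\pi}e^{-\varphi}\big)^2\le\mathbb E_{P_\pi}e^{g(\mathbb E_QR)-g(R)}\le\exp\big(-\lambda|\Delta|+\lambda^2/8+6\lambda^2\big)\le e^{-4\lambda^2}.$$
Finally, $e^{-2\lambda^2}\le1-\lambda^2$.

(3) Write $y'=y_{\pi'}$ and $f'=f_{\pi'}$. Then
$$z_\pi-z_{\pi'}=\big[(y-y')-\mathbb E_r(y-y')\big]-\mathbb E_r\big[(e^y-y)-(e^{y'}-y')\big].$$
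The first brackets are martingale differences under $Q$. Their sum has $L^2(Q)$ norm at most $2\lambda\|f-f'\|_{L^2(\nu)}$. The function $e^w-w$ is $2b$-Lipschitz on $[-b,b]$. So the sum of the remaining terms has $L^1(Q)$ norm at most
$$8\lambda^2\|f-f'\|_{L^1(\nu)}\le4\lambda^2\|f-f'\|_{L^2(\nu)}.$$
Since $2\lambda+4\lambda^2\le1$, the claim follows. ∎

**Step 2: Covering the Witnesses.** Fix tasks $x_1,\dots,x_n$ and rollout laws $Q=(Q_1,\dots,Q_n)$. From now on, $\mathbb E_Q$ and $\mathbb E_\pi$ denote expectations over pairs $(i,o)$, with $i$ uniform and $o$ drawn from $Q_i$ or $P^{x_i}_\pi$ respectively.

Apply Step 1 to every task with the same $\lambda$. Then $\varphi_\pi$ is a function of $(i,o)$ and $f_\pi$ is a function of $(i,u,a)$. Let $\nu(i,u,a)=\nu_i(u,a)/n$, which has mass at most $1/4$.

Each value $f_\pi(i,u,a)$ is a fixed continuous nondecreasing function of $\pi(a\mid T_{x_i}(u))$. Hence the functions $\bar f_\pi=(1+f_\pi)/2$ form a class of pseudo-dimension at most $d$. If $\nu=0$, all witnesses coincide. Otherwise, let $\bar\nu$ be the normalization of $\nu$. Lemma 1(3) and Jensen's inequality give
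$$\big(\mathbb E_Q|\varphi_\pi-\varphi_{\pi'}|\big)^2\le\int(f_\pi-f_{\pi'})^2\,d\nu\le\int|\bar f_\pi-\bar f_{\pi'}|\,d\bar\nu.$$
By (F1), for every integer $k\ge1$ the witnesses have an $e^{-k}$-cover in $L^1(Q)$ of size at most $e^{6dk}$.

Choose an integer $\ell\le C\log(2n)$ with $2^\ell\ge16\cdot1152\,\ell^2n^3$. Let $\tilde\varphi_\pi$ be $\varphi_\pi$ clipped to $[-\ell,\ell]$. Clipping is a contraction. For each $Q$, $\lambda$ and $k$, we may therefore fix an $e^{-k}$-cover $\mathcal C(Q,\lambda,k)$ of $\{\tilde\varphi_\pi:\pi\in\Pi\}$, consisting of at most $e^{6dk}$ functions with values in $[-\ell,\ell]$.

For $k\ge2\ell$, define a dictionary $\Psi(Q,k)$. For each $\lambda\in\{2^{-j}/12:1\le j\le\ell\}$, it contains the elements of $\mathcal C(Q,\lambda,k)$ and all functions
$$\frac k{4\ell}|\phi-\phi'|,\qquad\phi\in\mathcal C(Q,\lambda,k),\quad\phi'\in\mathcal C(Q,\lambda,2k).$$
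Its size is at most $2\ell e^{18dk}\le e^{19dk}$.

**Step 3: Progress.** For a function $\psi(i,o)$, define $Q^\psi$ by $Q_i^\psi(o)\propto Q_i(o)e^{\psi(i,o)}$. Write $K(Q)=\frac1n\sum_i\mathrm{KL}(P_\pi^{x_i}\|Q_i)$. When $K(Q)$ is finite, concavity of the logarithm gives
$$K(Q)-K(Q^\psi)\ge\Gamma(\psi):=\mathbb E_\pi\psi-\log\mathbb E_Qe^\psi.\tag{2}$$
In particular, $\Gamma(\psi)\le K(Q)$.

**Lemma 2.** *Let $\varepsilon\in[1/n,1]$ and $\eta=\varepsilon^2/(1152\,\ell)$. Suppose that $\pi\in\Pi$ has $K(Q)\le n$, and that the errors $\Delta_i=V(\pi,x_i)-\mathbb E_{Q_i}R_{x_i}$ satisfy $\|\Delta\|_n>\varepsilon$. Then there are an integer $k\ge2\ell$ and $\psi\in\Psi(Q,k)$ with*
$$\Gamma(\psi)\ge\frac{k\eta}{32\ell^2}.$$

*Proof.* The choice of $\ell$ ensures that $e^{-\ell}\le2^{-\ell}\le\eta/(16\ell n)$.

Let $p_j$ be the fraction of tasks with $|\Delta_i|\ge2^{-j}$. Then
$$\varepsilon^2<4^{-\ell}+4\sum_{j=1}^\ell4^{-j}p_j.$$
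Since $4^{-\ell}\le\varepsilon^2/2$, some $j$ has $4^{-j}p_j\ge\varepsilon^2/(8\ell)$. Take $\lambda=2^{-j}/12$. Averaging Lemma 1 over the tasks gives $\mathbb E_Qe^{\varphi_\pi}\le1$ and $\mathbb E_\pi e^{-\varphi_\pi}\le1-\eta$. Clipping increases either expectation by at most $e^{-\ell}$. Using $w\ge1-e^{-w}$, we obtain
$$\mathbb E_Qe^{\tilde\varphi_\pi}\le1+e^{-\ell},\qquad\mathbb E_\pi\tilde\varphi_\pi\ge\eta-e^{-\ell}.$$

For $0\le m\le\ell$, put $k_m=2^{m+1}\ell$. Choose $\phi_m\in\mathcal C(Q,\lambda,k_m)$ with $\mathbb E_Q|\tilde\varphi_\pi-\phi_m|\le e^{-k_m}$.

*Case 1: $\mathbb E_\pi|\tilde\varphi_\pi-\phi_0|\le\eta/2$.* The exponential is $e^\ell$-Lipschitz on $[-\ell,\ell]$, so $\mathbb E_Qe^{\phi_0}\le1+2e^{-\ell}$. Hence
$$\Gamma(\phi_0)\ge\frac\eta2-3e^{-\ell}\ge\frac\eta4\ge\frac{k_0\eta}{32\ell^2}.$$

*Case 2: $\mathbb E_\pi|\tilde\varphi_\pi-\phi_0|>\eta/2$.* Consider any $k\ge2\ell$ and any function $\xi$ with $0\le\xi\le2\ell$ and $\mathbb E_Q\xi\le2e^{-k}$. Convexity gives $e^{k\xi/(4\ell)}\le1+e^{k/2}\xi/(2\ell)$, so
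$$\Gamma\Big(\frac{k\xi}{4\ell}\Big)\ge\frac k{4\ell}\,\mathbb E_\pi\xi-e^{-\ell}.\tag{3}$$
Apply (3) with $k=k_\ell$ and $\xi=|\tilde\varphi_\pi-\phi_\ell|$. Since $\Gamma\le K(Q)\le n$,
$$\mathbb E_\pi|\tilde\varphi_\pi-\phi_\ell|\le2(n+1)2^{-\ell}\le\eta/4.$$
By the triangle inequality, some $m<\ell$ has $\mathbb E_\pi|\phi_m-\phi_{m+1}|\ge\eta/(4\ell)$. Now apply (3) with $k=k_m$ and $\xi=|\phi_m-\phi_{m+1}|$. The function $\psi=k\xi/(4\ell)$ lies in $\Psi(Q,k)$, and
$$\Gamma(\psi)\ge\frac{k\eta}{16\ell^2}-e^{-\ell}\ge\frac{k\eta}{32\ell^2}.\qquad\blacksquare$$

**Step 4: Entropy of a KL Ball.** For $B\le n$, let $W_B$ consist of the vectors $(V(\pi,x_i))_i$ with $\pi\in\Pi$ and $\hat\kappa(\pi)\le B$, together with the value vector of the reference.

Fix such a policy and $\varepsilon\in[1/n,1]$. Start from $Q_i=P^{x_i}_{\rm ref}$. While $\|\Delta\|_n>\varepsilon$, replace $Q$ by the tilt supplied by Lemma 2. The quantity $K(Q)$ starts at most at $B$ and remains nonnegative. By (2), the process stops, and the integers $k$ that it uses sum to at most $S=32\ell^2B/\eta$.

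The final $Q$ is determined by those integers and by the successive dictionary choices. There are at most $2^S$ sequences of positive integers with sum at most $S$. Each allows at most $e^{19dS}$ sequences of choices. The covering numbers of $W_B$ therefore satisfy
$$\log N(\varepsilon)\le20dS\le\frac{CdB\log^3(2n)}{\varepsilon^2}.$$
Applying (F2) with $\varepsilon_0=1/n$ yields
$$\mathbb E_\sigma\sup_{w\in W_B}\frac1n\sum_i\sigma_iw_i\le\frac4n+\omega(B),\qquad\omega(B)=C_1\sqrt{\frac{dB\log^5(2n)}n}.\tag{4}$$
We take the universal constant $C_1\ge3$, so that $\omega(B)\le1$ implies $B\le n$.

**Step 5: Symmetrization.** It suffices to consider policies with $\kappa(\pi)<\infty$. Let
$$F=\sup_\pi\big[\hat V-V-2\omega(\hat\kappa+\kappa)\big],\qquad Y=\sup_\pi\Big[\frac1n\sum_i\sigma_iV(\pi,x_i)-\omega(\hat\kappa)\Big].$$
Draw an independent second sample, marked by primes. Since $\omega$ is concave,
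$$F\le\mathbb E'\sup_\pi\big[\hat V-\hat V'-2\omega(\hat\kappa+\hat\kappa')\big].$$
Swapping $x_i$ with $x_i'$ preserves both the joint law and $\hat\kappa+\hat\kappa'$. Moreover, $2\omega(\hat\kappa+\hat\kappa')\ge\omega(\hat\kappa)+\omega(\hat\kappa')$. After independent random swaps, the last supremum is thus at most a sum of two variables distributed as $Y$. Jensen's inequality and Cauchy–Schwarz give $\mathbb Ee^{tF}\le\mathbb Ee^{2tY}$ for $t>0$.

Condition on the sample. For $1\le j\le n$, let $Z_j$ be the supremum in (4) at the value of $B$ with $\omega(B)=j/n$. Then $\mathbb E_\sigma Z_j\le(j+4)/n$. Policies with $\omega(\hat\kappa)>1$ contribute at most $0$ to $Y$. For the other policies, round $\omega(\hat\kappa)$ up to a positive multiple of $1/n$. This gives
$$Y\le\max\Big\{0,\ \frac5n+\max_j\,(Z_j-\mathbb E_\sigma Z_j)\Big\}.$$
Changing one sign changes $Z_j$ by at most $2/n$. The bounded-differences inequality therefore gives
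$$\mathbb Ee^{tF}\le(n+1)\exp(10t/n+2t^2/n).$$
Hence $\Pr(F>10/n+w)\le(n+1)e^{-nw^2/8}$ for $w>0$. This proves one direction of the theorem. Replacing every $R_x$ by $1-R_x$ proves the other. ∎

### A.2 Proofs of Corollaries 1 and 2

For Corollary 1, put $J=\hat V-\beta(\hat\kappa+\kappa)$. Apply Theorem 1 with $\delta=1/(2n)$, together with $\sqrt{uv}\le\beta u+v/(4\beta)$. Outside an event of probability $\delta$,
$$V(\hat\pi)\ge J(\hat\pi)-\frac{Cd\log^5(2n)}{\beta n}-C\sqrt{\frac{\log(2n)}n}.$$
On that event, $V(\hat\pi)\ge J(\hat\pi)-1$. Take expectations and use $\mathbb EJ(\hat\pi)\ge\mathbb EJ(\pi^*)=V(\pi^*)-2\beta\kappa(\pi^*)$. Optimizing $\beta$ gives the sample complexity.

For Corollary 2, Theorem 1 and Hoeffding's inequality for the reference bound $|\hat\Delta-\mathbb E_{\mathcal D}\Delta|$, after enlarging $C$. Cauchy–Schwarz and Pinsker's inequality give
$$|\mathbb E_{\mathcal D_T}\Delta-\mathbb E_{\mathcal D}\Delta|\le h\sqrt{2\mathbb E_{\mathcal D_T}\Delta^2+2\mathbb E_{\mathcal D}\Delta^2}\le h\sqrt{\kappa_T+\kappa}.\qquad\blacksquare$$

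### A.3 Proof of Theorem 2

We may assume that $d\le n$ and $\beta\ge1/n$, since otherwise the bound is trivial. Put $L=\log(nDq)$.

**Step 1: Layers.** For $j\ge0$, let $\Lambda_j=\exp(2^j)$ and
$$V_j(\pi,x)=\sum_o\min\{P_\pi^x(o),\Lambda_jP_{\rm ref}^x(o)\}\,R_x(o).$$
Set $f_0=V_0$ and $f_j=V_j-V_{j-1}$ for $j\ge1$. These functions take values in $[0,1]$. Their sum is at most $V(\pi,x)$, with equality when the KL on $x$ is finite.

A rollout contributes to $f_j$, for $j\ge1$, only if its log-likelihood ratio exceeds $2^{j-1}$. Therefore
$$\sum_{j\ge1}2^{j-1}f_j(\pi,x)\le\mathbb E_{P^x_\pi}\Big(\log\frac{P_\pi^x}{P^x_{\rm ref}}\Big)_+\le\mathrm{KL}(P_\pi^x\|P^x_{\rm ref})+1.$$
Let $b_0=\beta$ and $b_j=\beta2^{j-1}$ for $j\ge1$. Write $\hat f_j$ and $\bar f_j$ for training and population means. Every $\pi$ with $\hat\kappa(\pi)<\infty$ satisfies
$$\hat V-V-\beta(\hat\kappa+2)\le\sum_{j:\,b_j<1}\big[(1-b_j)\hat f_j-\bar f_j\big],\tag{5}$$
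because the omitted terms are nonpositive. The sum has at most $2+\log_2n$ terms.

**Step 2: Covering a Layer.** Fix $2n$ tasks and put $\zeta=1/(6n)$. Form a grid $\mathcal G$ from the numbers $(1+\zeta/D)^{-i}$, $i\ge0$, down to the first one below $\zeta/(Dq)$. Its size is at most $(nDq)^C$.

Round each $\pi(a\mid s)$ to the largest grid point strictly below it, or to $0$ if there is none. Each conditional distribution loses mass at most $2\zeta/D$. The resulting rollout measure is dominated by $P^x_\pi$ and has mass at least $1-2\zeta$. Thus rounding changes $V_j$ by at most $2\zeta$.

By (F3), there are at most $(2q^D|\mathcal G|+1)^d$ rounded policies on one tree. For each of them, with rollout measure $P$, the rounded value of $V_j$ is the reference expectation of
$$\min\{P(o)/P_{\rm ref}^x(o),\Lambda_j\}\,R_x(o)\in[0,\Lambda_j].$$
By Hoeffding's inequality and a union bound, some list of $m\le\Lambda_j^2(nDq)^C$ rollouts estimates all of these expectations within $\zeta$. Fix such a list for each task.

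The resulting estimates depend on the rounded policy at no more than $2nmD$ state-action pairs. By (F3), they take at most $(2nmD|\mathcal G|+1)^d$ joint values. They approximate $V_j$ within $3\zeta=1/(2n)$. Taking differences and clipping to $[0,1]$, we obtain a sup-norm cover of $\{f_j(\pi,\cdot):\pi\in\Pi\}$ on these tasks. It has radius $1/n$ and size at most $N_j$, where
$$\log N_j\le Cd(2^j+L).$$

**Step 3: Offset Deviation.** Fix $j$ with $b=b_j<1$, write $f=f_j$, and let
$$U=\sup_\pi\Big[\hat f-\bar f-\frac b2(\hat f+\bar f)\Big].$$
Symmetrization gives
$$\mathbb Ee^{bnU}\le\mathbb E\sup_\pi\exp\sum_i\Big[b\sigma_i\big(f(x_i)-f(x_i')\big)-\frac{b^2}2\big(f(x_i)+f(x_i')\big)\Big].$$
Passing to the cover changes the exponent by at most $3$. For each cover element, the expectation over $\sigma$ is at most $1$, since $\cosh w\le e^{w^2/2}$ and $(u-v)^2\le u+v$ on $[0,1]^2$. Hence $\mathbb Ee^{bnU}\le e^3N_j$.

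Also, $(1-b)\hat f-\bar f\le(1-b/2)U$. So with probability at least $1-\delta2^{-j-1}$, the $j$th term of (5) is at most
$$\frac{3+\log N_j+\log(2^{j+1}/\delta)}{b_jn}$$
for all $\pi$. Since $b_j\ge\beta2^{j-1}$, these bounds sum to at most $C(dL+\log(1/\delta))/(\beta n)$. This proves the first claim. The second follows by taking $\delta=1/(2n)$ and arguing as in Corollary 1. ∎

### A.4 Proof of Theorem 3

**Step 1: The Class for Part (a).** Put
$$N=\frac n{dB},\qquad D=\lfloor BN^{1/4}\rfloor\le n,\qquad H=\sum_{j=B+1}^D\frac1j.$$
Comparison with an integral shows that $1\le\frac18\log N\le H\le\sqrt N$ once $N$ exceeds a universal constant. For $B<j\le D$, let $w_j=B/(Hj^2)$. Then
$$\sum_jw_j\le1,\qquad\sum_jjw_j=B,\qquad w_j\ge d/n.$$

A policy is indexed by $d$ integers $\theta_1,\dots,\theta_d$, each with $D$ binary digits. In state $(i,\tau)$ it plays $\mathbf 1[\theta_i\ge\tau]$. There is also an idle state, in which every policy plays $0$. Among any $d+1$ nonconstant tests, two concern the same coordinate, and those two take at most three joint values. So Assumption 1 holds.

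The reference plays $0$ in the idle state and is uniform elsewhere. The tree $T_{ij}$ performs $j$ steps of binary search on coordinate $i$ and then idles. On this tree, the first $j$ actions of $\pi_\theta$ are the leading $j$ digits of $\theta_i$, and its KL is $j\log2$.

Draw $T_{ij}$ with probability $w_j/d$. With the remaining probability, draw an idle task with zero reward. Every policy then has $\kappa=B\log2\le B$.

**Step 2: The Verifiers.** We use the method of Assouad (1983). Choose independent uniform bits $z_{ij}$, and put
$$\alpha_j=\frac18\sqrt{\frac d{nw_j}}\le\frac18.$$
A task with tree $T_{ij}$ has reward $\mathbf 1[o_j=y]$, where its answer key $y$ equals $z_{ij}$ with probability $1/2+\alpha_j$.

The class contains a policy whose digits are the $z_{ij}$. Relative to that policy, the learner loses
$$\sum_{i,j}\frac{w_j}d\cdot2\alpha_j\Pr(o_j\ne z_{ij}\text{ on }T_{ij}).$$
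Flipping $z_{ij}$ changes the law of the training sample by KL divergence at most
$$\frac{nw_j}d\cdot\frac{4\alpha_j^2}{1/4-\alpha_j^2}\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Each error probability is therefore at least $1/4$ on average over $z$. For some fixed $z$, the expected loss is at least
$$\frac12\sum_jw_j\alpha_j=\frac1{16}\sqrt{\frac{dB}{Hn}}\sum_{j=B+1}^D\frac1j=\frac1{16}\sqrt{\frac{dBH}n}.$$
Since $H\ge\frac18\log N$, part (a) follows.

**Step 3: Part (b).** Let $D=2^n$ and use the states $0,1,\dots,D$. For $1\le z\le D$, the policy $\pi_z$ plays $1$ in state $z$ and $0$ elsewhere. This class satisfies Assumption 1 with $d=1$. The reference always plays $0$.

A task is a uniformly random set $X\subseteq\{1,\dots,D\}$. At step $t$, it shows state $t$ if $t\in X$, and state $0$ otherwise. The reward is $1$ exactly when all actions are $0$. Thus $V(\pi_z)=1/2$ for every $z$.

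With probability $1-(1-2^{-n})^{2^n}>1/2$, some $z$ belongs to none of the $n$ training sets. That policy has $\hat V(\pi_z)=1$ and $\hat\kappa(\pi_z)=0$. ∎
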